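\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{conjecture}[definition]{Conjecture}

\newcommand{\ang}[1]{\langle #1 \rangle}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Termination of Nielsen transformations is undecidable for a single word equation with linear length constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A standard procedure for word equations with length constraints applies Nielsen transformations from left to right, discarding every case that violates the constraints or equates two different letters. We prove that it is undecidable whether this procedure terminates. The result holds for one fixed equation, which contains two distinct letters and in which every variable occurs exactly once on each side. The input is a conjunction of linear constraints on the lengths and on auxiliary integer unknowns. The problem remains undecidable under the promise that the instance has no solution.
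\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Gamma=\{\la,\lb\}$ be an alphabet of \emph{letters}, and let $\mathcal X$ be a set of \emph{variables}. A \emph{word equation} $(U_1,U_2)$ consists of two words over $\mathcal X\cup\Gamma$. A \emph{solution} replaces each variable by a nonempty word over $\Gamma$ so that the two sides become equal. A \emph{linear length constraint} is a finite conjunction of linear equations and inequalities, with rational coefficients, in the lengths of the variables and in auxiliary integer unknowns.

String solvers commonly handle such problems by \emph{Nielsen transformations} (see, e.g., \cite{eisenhofer,liang,lin}). The solver splits into cases according to which side begins with the longer symbol, makes the corresponding substitution, and cancels. It abandons a case when two different letters meet or when the length constraint becomes inconsistent. The procedure \emph{terminates} if the resulting tree of cases is finite.

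\begin{example}
The equation $(X\la Y,\,Y\lb X)$ has no solution. Nielsen transformations perform the subtractive Euclidean algorithm on $|X|+1$ and $|Y|+1$, so without length constraints the tree is infinite. Under the constraint $|X|=2|Y|+1$, the procedure stops after four transformations.
\end{example}

Liang et al.~\cite{liang} asked for classes of inputs on which their calculus terminates. Przybocki and Barrett~\cite{pb} studied the underlying question: for which equations and length constraints do Nielsen transformations terminate? They replace letters by variables and retain only the order of the boundaries between variable occurrences. In that model they associate a \emph{cut graph} with each equation. They show that an acyclic cut graph gives termination within $2^N$ steps on an equation of size $N$, prove a partial converse, and conjecture that termination is decidable.

We consider the question before these two simplifications are made, and show that it has no algorithmic answer.

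\begin{theorem}\label{thm-main}
There is a word equation $(U_1,U_2)$ over $\{\la,\lb\}$, in which every variable occurs exactly once on each side, with the following property. From a Turing machine one can compute a linear length constraint $\mathcal L$ such that
\begin{enumerate}[label=(\roman*)]
\item $(U_1,U_2)$ has no solution satisfying $\mathcal L$, and
\item left-to-right Nielsen transformations terminate on $(U_1,U_2)$ under $\mathcal L$ if and only if the machine halts.
\end{enumerate}
\end{theorem}

The proof needs both letters and general linear constraints, so it does not bear on the conjecture of \cite{pb}. It does show that no decidable refinement of the cut graph criterion characterizes termination in general, and that the bound $2^N$ has no computable counterpart (Section~\ref{sec-misc}).

\emph{Satisfiability} of word equations with length constraints was recently shown to be undecidable by Gambhir~\cite{gambhir} and by Mansutti and Starchak~\cite{ms}, who also report an earlier proof by Li. Those results do not determine whether finiteness of the tree is decidable, since both satisfiable and unsatisfiable instances can have infinite trees. Their reductions also combine separate equations, each enforcing one arithmetic condition. That approach is unavailable here. A left-to-right procedure that diverges on the first equation never examines the second. All of our conditions must therefore be checked by one process, a little at a time.

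The proof has three parts. Section~\ref{sec-twists} constructs two sequences of subtractions on a vector of lengths. Their effects differ in one coordinate, which records the choices made between them. Section~\ref{sec-equation} constructs a word equation that reproduces itself under these subtractions, and in which two different letters meet when one of certain auxiliary quantities becomes slightly negative. Section~\ref{sec-constraints} gives linear constraints under which nonnegativity of these quantities forces the next few steps of a computation.

Several ingredients have earlier sources. On equations of our form, Nielsen transformations are essentially Rauzy induction on interval exchanges~\cite{rauzy}. Dynnikov and Skripchenko~\cite{ds} study interval exchanges whose lengths satisfy linear restrictions. Our subtractions are given by the matrices of Penner's construction~\cite{penner}, and our graphs $G_w$ are modeled on the Arnoux--Rauzy construction~\cite{ar} and on systems of isometries~\cite{glp}. Comparing two digit streams that are produced at different rates is the idea behind Dube's undecidability theorem for fractals~\cite{dube}; see also \cite{jk}.

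\section{Preliminaries}

A \emph{symbol} is a variable or a letter. A \emph{length assignment} for $(U_1,U_2)$ gives each symbol $x$ a positive integer length $L(x)$, such that letters have length $1$ and the two sides have the same total length. Suppose $U_1$ begins with $x$ and $U_2$ begins with $y$. A \emph{Nielsen transformation} makes one of the following substitutions throughout the equation and then deletes the first symbol of each side.
\begin{enumerate}[label=\Roman*.]
\item Suppose $L(x)=L(y)$. If $x$ and $y$ are different letters, the transformation fails, and we say that it \emph{clashes}. Otherwise, replace $y$ by $x$ if $y$ is a variable, and $x$ by $y$ if not.
\item If $L(x)>L(y)$, replace $x$ by $yx$ and subtract $L(y)$ from $L(x)$.
\item If $L(x)<L(y)$, replace $y$ by $xy$ and subtract $L(x)$ from $L(y)$.
\end{enumerate}
The \emph{run} of $L$ repeats this until there is a clash or both sides are empty. If it clashes, then no solution has the lengths $L$.

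A sequence of cases is consistent with a constraint $\mathcal L$ exactly when it begins the run of some $L$ satisfying $\mathcal L$. These sequences form the tree of cases. The tree is finitely branching, so the following definition agrees with the one in the introduction.

\begin{definition}
The triple $(U_1,U_2,\mathcal L)$ is \emph{terminating} if the runs of the length assignments satisfying $\mathcal L$ have bounded length.
\end{definition}

Branching also on the order of the boundaries, as in \cite{pb}, divides each case into finitely many and does not affect termination.

We estimate the length of a run by the usual method of identifying positions (see \cite{kmp}). Given $L$, divide each symbol $x$ into \emph{cells} $(x,t)$ with $0\le t<L(x)$, numbered from the right. All occurrences of a symbol share these cells. Each side is now a sequence of cells, and each position gives an edge between the two cells found there. The \emph{position graph} $P$ has all these edges, and $P_m$ has those from the leftmost $m$ positions.

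\begin{lemma}\label{lem-position}
Let $N=|U_1|+|U_2|$.
\begin{enumerate}[label=(\alph*)]
\item If $P_m$ connects $\la$ to $\lb$, and its components have at most $B$ cells each, then the run clashes within $N^2B+1$ steps.
\item If the run clashes at step $k$, then $P$ has a path from $\la$ to $\lb$ with at most $2^k$ cells.
\end{enumerate}
\end{lemma}
\begin{proof}
A step that does not clash either cancels two equal symbols or identifies the cells in the deleted positions in disjoint pairs. From each pair it discards one cell, which is never a letter. By induction, once $m'$ positions have been deleted, each component of $P_{m'}$ contains exactly one undiscarded cell, and this cell has replaced the others in the remaining positions. Component sizes at most double at each step, which gives (b).

In (a), every step without a clash ends at a position $m'<m$, since $\la$ and $\lb$ are never discarded. So the run clashes. When it is deleted, position $m'$ holds the last cell $(x,0)$ of some symbol $x$. Its edge thus lies in the component of $(x,0)$ in $P_m$. There are at most $N$ such components, and each has at most $NB$ edges.
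\end{proof}

A \emph{ribbon graph} is a graph with a cyclic order on the edge ends at each vertex. A directed edge $e$ gives two \emph{darts}: $e^+$ traverses it forward and $e^-$ backward. The \emph{face permutation} sends a dart arriving at a vertex to the dart leaving by the next edge end. Thus its orbits pass through vertices of degree two and turn back at vertices of degree one. Contracting an edge that is not a loop, and splicing the two cyclic orders, deletes its two darts from the orbits and leaves them otherwise unchanged.

Finally, we use the following case of the theorem of Mordell and Ko on sums of squares of linear forms.

\begin{theorem}[\cite{ko}]\label{thm-ko}
Every positive definite symmetric $3\times3$ integer matrix is a sum of six matrices $aa^T$ with $a\in\Z^3$.
\end{theorem}

\section{Twists}\label{sec-twists}

Suppose we are given finitely many vectors $r_i\in\R^6$, indexed by $i\in I$, and a symmetric bilinear form with $\ang{r_i,r_i}=0$ for all $i$. Put $\Omega_{ij}=\ang{r_i,r_j}$. For a vector of \emph{weights} $w\in\R^I$, define
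\[
x(w)=\sum_i w_ir_i
\qquad\text{and}\qquad
p_i(w)=\sum_j\Omega_{ij}w_j=\ang{r_i,x(w)}.
\]
The \emph{twist at $i$} subtracts $p_i(w)$ from $w_i$. If the result is $w'$, then $x(w)=T_ix(w')$, where
\[
T_ix=x+\ang{r_i,x}r_i .
\]

We will use the matrices
\[
D=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}
\qquad\text{and}\qquad
M=N_1N_2N_3N_2N_1=\begin{pmatrix}45&104&124\\16&37&44\\6&14&17\end{pmatrix},
\]
where $N_j=1+2e_je_j^TD$ and $e_1,e_2,e_3$ is the standard basis. The characteristic polynomial of $M$ is $\lambda^3-99\lambda^2+35\lambda-1$. Its signs at $0$, $1/10$, and $1$ show that its roots satisfy $\theta>1>\mu_1>\mu_2>0$. Their product is $1$, so $\mu_j^{-1}<\theta$.

The matrix $DM$ is symmetric and $D$ has signature $(+,-,-)$. Hence there are corresponding eigenvectors $\xi,\xi_1,\xi_2$ that are orthogonal with respect to $D$, where $\xi$ has positive entries, $\xi^TD\xi=1$, and $\xi_j^TD\xi_j=-1$. For every Laurent polynomial $\kappa$,
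\begin{equation}\label{eq-spectral}
\kappa(M)D^{-1}=\kappa(\theta)\,\xi\xi^T-\kappa(\mu_1)\,\xi_1\xi_1^T-\kappa(\mu_2)\,\xi_2\xi_2^T .
\end{equation}
For $v\in\R^3$, we write $\bar v=\xi^TDv$ for the coordinate of $v$ along $\xi$.

This section establishes the following.

\begin{theorem}\label{thm-twists}
There are a form and rational vectors $r_i$ as above, two words $\psi_0,\psi_1\in I^*$, an integer $n\ge1$, and a rational linear isomorphism $(s,z):\R^6\to\R^3\times\R^3$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The $\Omega_{ij}$ are nonnegative integers. The set $I$ is partitioned into three nonempty \emph{types}, and $\Omega_{ij}>|I|$ whenever $i$ and $j$ have different types.
\item Each of $\psi_0$ and $\psi_1$ contains every index.
\item Write $\Psi_b=T_{i_1}\cdots T_{i_m}$, where $\psi_b=i_1\cdots i_m$, and put $Q=M^{-6n}$ and $E=M^{2-6n}$. If $x=\Psi_bx'$, then
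\begin{equation}\label{eq-round}
s(x')=Q\,s(x)\qquad\text{and}\qquad z(x)=b\,s(x)+E\,z(x').
\end{equation}
\item We have $\bar s(r_i)>0$ for every $i$.
\end{enumerate}
\end{theorem}

By (iii), if we twist along $\psi_{b_0}\psi_{b_1}\cdots$, then $s$ shrinks like $Q^k$, while the bit $b_k$ enters the initial value of $z$ with the smaller coefficient $(EQ)^k$. This difference in rates will provide unbounded memory.

To prove the theorem, we write down suitable products of block matrices and factor them into twists. The factorization uses a lemma.

\begin{lemma}\label{lem-squares}
Let $A_n$ be symmetric $3\times3$ integer matrices whose least eigenvalue tends to infinity. Suppose $A_n/\|A_n\|\to\nu\nu^T$, where $\nu$ has positive entries. Then, for large $n$, the matrix $A_n$ is a sum of $18$ matrices $aa^T$ with $a\in\Z^3$, chosen so that all entries of these vectors tend to $+\infty$ with $n$.
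\end{lemma}
\begin{proof}
Let $\Lambda=\|A_n\|$ be the largest eigenvalue, with unit eigenvector $\nu_n\to\nu$. Fix a small $\delta>0$. Choose integer vectors $a,c_1,\dots,c_6$ within bounded distance of $\sqrt{(1-\delta)\Lambda/18}\;\nu_n$ such that $\sum_j c_jc_j^T\equiv A_n\pmod 2$. This is possible because the six matrices $cc^T$ with $c=e_i$ or $c=e_i+e_j$ ($i<j$) span the symmetric matrices modulo $2$. Define an integer matrix $A'$ by
\[
2A'=A_n-12aa^T-\sum_jc_jc_j^T .
\]
For a unit vector $v$,
\[
12(a^Tv)^2+\sum_j(c_j^Tv)^2\le(1-\delta/2)\Lambda(\nu_n^Tv)^2+O(1/\delta)\le(1-\delta/2)\,v^TA_nv+O(1/\delta).
\]
So $A'$ is positive definite for large $n$. By Theorem~\ref{thm-ko}, $A'=\sum_{j=1}^6d_jd_j^T$, and therefore
\[
A_n=\sum_{j=1}^6\Bigl(c_jc_j^T+(a+d_j)(a+d_j)^T+(a-d_j)(a-d_j)^T\Bigr).
\]
We have $\|d_j\|^2\le\|A'\|=(\delta/2+o(1))\Lambda$. If $\delta$ is small enough in terms of $\nu$, every entry of the $18$ vectors is at least a positive constant times $\sqrt\Lambda$.
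\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-twists}]
Write the elements of $\R^6$ as pairs $(h,v)$, and let
\[
\ang{(h,v),(h',v')}=h^TDv'+v^TDh'.
\]
A $2\times2$ matrix of Laurent polynomials in $\lambda$ acts on $\R^6$ by substituting $M$ for $\lambda$. Put $t=(\lambda-1)/2$ and $g=2(\lambda^n-1)/(\lambda-1)-1$. For $b\in\{0,1\}$, let
\[
\kappa_1=\lambda^{n+b}-\lambda^{-n}(g+\lambda^n-1),\qquad
\kappa_2=\lambda^{n-b}-\lambda^{-n-b},\qquad
\kappa_3=g-\lambda^{b-n},
\]
and
\[
\Phi_b=
\begin{pmatrix}1+t&t\\t&1+t\end{pmatrix}
\begin{pmatrix}1&\kappa_1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\\kappa_2&1\end{pmatrix}
\begin{pmatrix}1&\kappa_3\\0&1\end{pmatrix}.
\]

We first express each factor as a product of maps $T_i$. The vectors of the first type are $(e_j,e_j)$ for $j=1,2,3$. The map belonging to $(e_j,e_j)$ fixes $h-v$ and applies $N_j$ to $h+v$. So the word $12321$ gives the first factor.

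For each $\kappa\in\{\kappa_1,\kappa_2,\kappa_3\}$, as $n\to\infty$, the number $\kappa(\theta)$ is asymptotic to a positive multiple of $\theta^n$, and $-\kappa(\mu_j)$ is asymptotic to a positive multiple of $\mu_j^{-n}$. Here we use $g(\mu_j)\to(1+\mu_j)/(1-\mu_j)>1$. By \eqref{eq-spectral}, Lemma~\ref{lem-squares} applies to $D\kappa_1(M)$, $D\kappa_3(M)$, and $\kappa_2(M)D^{-1}$. The last matrix is integral because $M\equiv1\pmod2$, $\kappa_2(1)=0$, and $2D^{-1}$ is integral.

For each summand $aa^T$ of $D\kappa_1(M)$ or $D\kappa_3(M)$, introduce a vector $(D^{-1}a,0)$ of the second type. Its map adds $D^{-1}aa^Tv$ to $h$, so these vectors give the second and fourth factors. For each summand $cc^T$ of $\kappa_2(M)D^{-1}$, introduce a vector $(0,c)$ of the third type. Its map adds $cc^TDh$ to $v$, so these vectors give the third factor.

Doing this for both values of $b$ gives $|I|=3+6\cdot18$. Every vector satisfies $\ang{r_i,r_i}=0$. Products within a type are $0$ or $2$. Products between types have the forms $a^Te_j$, $c^TDe_j$, and $a^Tc$, which are integers tending to infinity. Thus (i) holds for large $n$. Let $\psi_b$ be the word for $\Psi_b=\Phi_b\Phi_{1-b}$. Then (ii) holds.

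Multiplying the row vector $(1,g)$ by the four factors of $\Phi_b$ in turn gives
\[
(\lambda^n,\,g+\lambda^n-1),\qquad(\lambda^n,\,\lambda^{2n+b}),\qquad(\lambda^{3n},\,\lambda^{2n+b}),\qquad\lambda^{3n}(1,g).
\]
Let $s=h+g(M)v$. Then (iv) follows from $g(\theta)>0$ and the positivity of $\xi$. As a $2\times2$ matrix, $\Phi_b$ has determinant $\lambda$. In the coordinates $(s,v)$, it therefore becomes
\[
\begin{pmatrix}\lambda^{3n}&0\\d_b&\lambda^{1-3n}\end{pmatrix},
\qquad
d_b=t+\kappa_2(1+t+t\kappa_1)=t+(\lambda^n-\lambda^{-n})(t\lambda^n+\lambda^{1-n-b}).
\]
Hence $\Psi_b$ is lower triangular with diagonal entries $\lambda^{6n}$ and $\lambda^{2-6n}$. Its remaining entry $d'_b$ satisfies
\[
d'_0-d'_1=(1-\lambda^{-2n})(\lambda-1)(\lambda^{3n}-\lambda^{1-3n}),
\]
which vanishes at no eigenvalue of $M$. Now (iii) holds with
\[
z=\frac{\lambda^{6n}}{d'_1-d'_0}\left(v-\frac{d'_0}{\lambda^{6n}-\lambda^{2-6n}}\,s\right)\quad\text{at }\lambda=M. \qedhere
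\]
\end{proof}

We fix these data from now on. Call two indices \emph{neighbors} if their types differ. Any two indices, equal or not, are joined both by a walk of two steps and by a walk of three steps between neighbors.

\section{The word equation}\label{sec-equation}

Let $\mathcal T$ be a finite set of \emph{tests}. Each test $\tau$ has an index $i(\tau)\in I$ and carries a number $y_\tau$, its \emph{offset}. A \emph{configuration} is a pair $(w,y)$ of integer vectors with $w_i>0$ for all $i$ and $0\le y_\tau<w_{i(\tau)}$ for all $\tau$.

The \emph{move} $\tau$ subtracts $p_{i(\tau)}(w)$ from both $w_{i(\tau)}$ and $y_\tau$. We call this number the \em{amount}\/\em{} of the move. Moves can be applied to arbitrary real vectors $(w,y)$. A \emph{schedule} is a sequence of moves whose indices spell an infinite word $\psi_{b_0}\psi_{b_1}\cdots$. The moves spelling $\psi_{b_k}$ form \emph{round $k$}.

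Our goal in this section is to make Nielsen transformations detect when an offset becomes slightly negative.

\begin{theorem}\label{thm-equation}
Given $\mathcal T$, there are a word equation in which every variable occurs exactly once on each side, an integer affine map from configurations $(w,y)$ to length assignments $L_{w,y}$, and a constant $c_0>1$, such that the following hold for any schedule applied to any configuration $(w,y)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose the weights remain positive through round $k+9$. Suppose some move in round $k$ takes an offset from a nonnegative value to a negative value of magnitude at most the least weight before that move. Then the run of $L_{w,y}$ clashes within $c_0^{\,k+1}$ steps.
\item Let $1\le B\le K$, and suppose each move in the first $K$ rounds yields a configuration. Suppose that, for every test $\tau$, these rounds contain at least $B$ moves of index $i(\tau)$ other than $\tau$, and one of the following holds:
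\begin{itemize}
\item $\tau$ occurs at least $B$ times in these rounds; or
\item $\tau$ does not occur in the last $B$ of these rounds, and at their end $y_\tau$ is smaller than every weight.
\end{itemize}
Then the run of $L_{w,y}$ does not clash in fewer than $\log_2B$ steps.
\end{enumerate}
\end{theorem}

The plan is as follows. We associate a ribbon graph $G_w$ with the weights, and Lemma~\ref{lem-contract} shows that a twist contracts some of its edges. Each test marks an edge. We then write an equation whose position graph follows the face permutation, with $\la$ and $\lb$ on the two darts of each marked edge. In the situation of (a), a marked edge leads to a vertex of degree one, so its darts lie on the same orbit. Lemma~\ref{lem-window} ensures that a left-to-right run discovers this promptly.

\subsection{The ribbon graph}

Fix a directed multigraph that is a union of arc-disjoint simple directed cycles $C_i$, for $i\in I$. We call its vertices \emph{nodes}. We require that each node lies on two or three cycles, that $C_i$ and $C_j$ share exactly $\Omega_{ij}$ nodes for $i\ne j$, that each cycle has a triple node, and that the cycles of any two neighbors share a double node. To construct it, create for each $i$ a triple node on $C_i$ and on one cycle of each other type. Then add the required number of double nodes, and order the nodes of each cycle arbitrarily. Theorem~\ref{thm-twists}(i) guarantees the required properties. At each node, fix a cyclic order on the ends of the arcs.

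Let $w$ be a vector of positive integers. For a node $u$, let $W_u$ be the sum of the weights of the cycles through $u$.

\begin{definition}
The ribbon graph $G_w$ has a vertex $(u,t)$ for each node $u$ and each integer $0\le t<W_u$. For each arc $e$ of $C_i$, from $u$ to $u'$, and each integer $0\le t<w_i$, it has an edge $(e,t)$ from $(u,\,t+W_u-w_i)$ to $(u',t)$. The cyclic orders are inherited from the nodes. We call $t$ the \emph{height} of $(u,t)$, of $(e,t)$, and of the darts $(e,t)^\pm$. The face permutation of $G_w$ is $F_w$.
\end{definition}

Over a node $u$, the edges of $C_i$ enter at heights below $w_i$ and leave from heights at least $W_u-w_i$. Since $w_i\le W_u-w_j$ for distinct cycles through $u$,
\begin{equation}\label{eq-local}
\text{no vertex has an incoming edge of one cycle and an outgoing edge of another.}
\end{equation}
Heights decrease along edges. So the part of $G_w$ lying over $C_i$ is a disjoint union of directed paths, possibly without edges, which we call the \emph{strands} of $C_i$. By \eqref{eq-local}, the interior vertices of a strand have degree two in $G_w$. Edges of other cycles can leave a strand only at its first vertex and can enter it only at its last.

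Note that
\[
\sum_{u\in C_i}(W_u-w_i)=p_i(w).
\]
Thus following a strand once around $C_i$ lowers the height by $p_i(w)$.

\begin{lemma}\label{lem-contract}
Suppose the twist at $i$ takes $w$ to a positive vector $w'$. Then the edges of $G_w$ that are absent from $G_{w'}$ are the first $|C_i|$ edges of each strand of $C_i$. Contracting them gives the ribbon graph $G_{w'}$.
\end{lemma}
\begin{proof}
Let $u_0,u_1,\dots$ be the nodes of $C_i$ in order. Put $\pi_j=W_{u_j}-w_i$ and $p=p_i(w)$. The twist changes none of these numbers. The residue
\[
\chi(u_j,t)=t+\pi_0+\dots+\pi_{j-1}\pmod p
\]
is constant on each strand. The last vertices of the strands are the $(u_j,t)$ with $t<\pi_j$, and these take each residue exactly once. Hence $\chi$ labels the strands of $C_i$ bijectively, both in $G_w$ and in $G_{w'}$.

The absent edges are the edges of $C_i$ with height in $[w'_i,w'_i+p)$. Each strand has exactly one of them over each arc, and they precede its other edges. The twist does not move the head of an edge of another cycle. If the tail of such an edge lies over $C_i$, the twist lowers it by $p$. So every such edge stays attached to the same end of the strand with the same label. This proves the claim for the underlying graphs.

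Cyclic orders matter only at vertices of degree three. By \eqref{eq-local}, such a vertex of $G_{w'}$ over $C_i$ is an end of a strand that has at least one edge. The corresponding end in $G_w$ has the same two edges of other cycles. It therefore lies over the same node and has the same cyclic order.
\end{proof}

A \emph{segment} of $F_w$ is a sequence of distinct consecutive darts of an orbit. By Lemma~\ref{lem-contract}, the orbits of $F_{w'}$ arise from those of $F_w$ by deleting darts. A segment of deleted darts stays within one strand, so it has at most $2|C_i|$ darts.

Fix an arc $e_0$, belonging to a cycle $C_{i_0}$. The \emph{window of size $\omega$} is the set of darts $(e_0,t)^+$ with $t<\omega$.

\begin{lemma}\label{lem-window}
There is a constant $c_1$ with the following property. Suppose a schedule applied to $w$ keeps the weights positive through round $k+9$. Let $\omega$ be the least weight at the end of round $k$. Then every segment of $F_w$ that avoids the window of size $\omega$ has at most $c_1^{\,k+1}$ darts.
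\end{lemma}
\begin{proof}
Let $w^l$ be the weights at the end of round $k+l$, for $0\le l\le9$. Say that a dart has \emph{level $l$} if it belongs to $G_{w^l}$; it then has every lower level too. Call two darts \emph{near} if they are within bounded distance on an orbit of $F_{w^0}$. Only boundedly many twists lead from $w^0$ to $w^9$. So darts within bounded distance for any intermediate face permutation are near.

If $i$ and $j$ are neighbors, then just before a twist at $j$ in these rounds, the current weights satisfy
\begin{equation}\label{eq-neighbor}
w_i\le p_j<w_j .
\end{equation}
Thus $w_i^{l+1}<w_j^l$, and using walks of two steps gives $\max w^2<\min w^0=\omega$.

Consider a dart of $C_i$ of level $l+1$. We make two observations.

First, for every arc of $C_i$, it is near a dart of level $l$ with the same sign over that arc. Indeed, just before a twist at $i$ in round $k+l+1$, its edge is preceded on its strand by at least $|C_i|$ edges, by Lemma~\ref{lem-contract}.

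Second, suppose its arc enters a double node shared with the cycle of a neighbor $j$. Then it is near a dart of $C_j$ of level $l$ with the opposite sign. Indeed, just before a twist at $j$ in round $k+l+1$, the head of its edge has exactly two edges, both incoming, by \eqref{eq-local} and \eqref{eq-neighbor}.

Now take any dart of level $9$. Apply the two observations alternately along a walk to $i_0$, using two or three steps so that the final sign is $+$. Then apply the first observation once more. We reach a dart $(e_0,t)^+$ of level $2$, which lies in the window. Hence there is a constant $\Delta$ such that every dart of level $9$ is within distance $\Delta$ of the window under $F_{w^0}$.

Let $c=2\max_i|C_i|+1$, and let $m$ be the number of twists through round $k+9$. A segment of $F_w$ with $c^m(2\Delta+1)$ darts contains $2\Delta+1$ darts of level $9$. It then contains every dart within distance $\Delta$ of the middle one under $F_{w^0}$, so it meets the window.
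\end{proof}

\subsection{Encoding the face permutation}

For each test $\tau$, choose an arc $e_\tau$ of $C_{i(\tau)}$ that leaves a triple node. The \emph{marked edge} of $\tau$ is $(e_\tau,y_\tau)$. Put $H=|\mathcal T|+2$, and identify the tests with $1,\dots,H-2$.

We describe a list of equations, each with sides of equal length, and then concatenate them. All variables introduced below are distinct.

For each arc $e$ of $C_i$ and each sign, take a \emph{chain} of words $V^0,V^1,\dots,V^m$, each of length $Hw_i$. The words $V^0$ and $V^1$ are single variables. There is one further word for each test $\tau$ with $e_\tau=e$. This word has the form $X\la X'$ if the sign is $+$ and $X\lb X'$ if the sign is $-$, where
\[
L(X')=Hy_\tau+\tau\qquad\text{and}\qquad L(X)=H(w_i-y_\tau)-\tau-1 .
\]
Both lengths are positive. Add the equations $V^{j-1}=V^j$ for $1\le j\le m$.

Next, let $h$ be an end, at a node $u$, of an arc of $C_i$. Take a variable $Y_h$ of length $H(W_u-w_i)$. Darts of one sign arrive by $h$; let $V$ be the last word of their chain. Darts of the other sign leave by $h$; let $V'$ be the first word of their chain. Put
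\[
(A_h,A'_h)=
\begin{cases}
(Y_hV,\;Y_hV')&\text{if the arc enters }u,\\
(VY_h,\;V'Y_h)&\text{if the arc leaves }u.
\end{cases}
\]
Add the equation $A_h=A'_{h'}$, where $h'$ follows $h$ in the cyclic order at $u$.

Let $U_1$ and $U_2$ be the concatenations of the left and right sides of these equations, with the equation $V^0=V^1$ of the chain for $(e_0,+)$ placed last. Every chain word and every $Y_h$ occurs once on each side. The lengths above define $L_{w,y}$.

To describe the position graph, temporarily give the letter in each chain word its own cell. Number the cells of each chain word and each $Y_h$ from the right. Edges preserve these numbers modulo $H$, so the graph splits into $H$ \emph{layers}. In layer $j$, the cells numbered $Ht+j$ in the chain for $(e,\pm)$ form a path, which represents the dart $(e,t)^\pm$.

Suppose this dart arrives at $(u,t')$ by the end $h$. The last cell of its path is in position $Ht'+j$ of $A_h$, counted from the right, and is joined to the cell in the same position of $A'_{h'}$. If an edge is attached to $(u,t')$ at $h'$, that cell begins the path of the dart leaving by $h'$. Otherwise, it is a cell of $Y_{h'}$. It then also occupies position $Ht'+j$ of $A_{h'}$, and we continue to the next end.

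Consequently, each layer consists of the orbits of $F_w$, subdivided a bounded number of times per step, together with cycles of bounded length coming from isolated vertices. Layer $\tau$ contains one $\la$ and one $\lb$, on the two darts of the marked edge of $\tau$. Layers $0$ and $H-1$ contain no letters. The actual graph $P$ is obtained by identifying all the cells $\la$ and all the cells $\lb$. Finally, for $\omega\le w_{i_0}$, omitting the last $H\omega$ positions cuts every layer at precisely the darts in the window of size $\omega$.

\begin{proof}[Proof of Theorem~\ref{thm-equation}]
We begin with (a). Let $\tau$ be the move in question, and write $i=i(\tau)$ and $e=e_\tau$. Let $\omega$ be the least weight at the end of round $k$. We claim that at every time before this move, the marked edge of $\tau$ exists, and a segment of darts of height at least $\omega$ leads from its $+$ dart to its $-$ dart.

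Consider first the time just before the move. Let $u$ be the triple node that $e$ leaves, and let $C_j$ and $C_l$ be the other cycles through $u$. By hypothesis, the current values satisfy
\[
p_i-\min(w_j,w_l)\le y_\tau<p_i<w_i .
\]
Starting with $(e,y_\tau)$, the strand goes once around $C_i$ and reaches $(u,t)$, where
\[
t=y_\tau-p_i+w_j+w_l\in[\max(w_j,w_l),\,w_j+w_l).
\]
The lower bound excludes other incoming edges at this vertex. The upper bound and \eqref{eq-local} exclude outgoing edges. So the vertex has degree one, and the orbit turns back to $(e,y_\tau)^-$. Every dart used has height at least $t\ge\omega$.

Now undo the earlier moves one at a time. By Lemma~\ref{lem-contract}, undoing a twist only inserts darts into the segment, and these have height at least $\omega$. If the move being undone is $\tau$, the marked edge also moves $|C_i|$ places back along its strand. In that case, extend the segment at both ends along the strand, through edges of greater height. This proves the claim.

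Let $P_m$ omit the last $H\omega$ positions. The segment from the claim avoids the window, so $P_m$ connects $\la$ to $\lb$ in layer $\tau$. By Lemma~\ref{lem-window}, the components of each cut layer have $O(c_1^{\,k+1})$ cells. Identifying the letters merges only boundedly many of them. Lemma~\ref{lem-position}(a) now gives (a).

For (b), a shortest path from $\la$ to $\lb$ in $P$ lies in a single layer $\tau$. Let $d^+$ be the number of steps of the face permutation from the $+$ dart of the marked edge of $\tau$ to its $-$ dart, and let $d^-$ be the number of steps from the $-$ dart to the $+$ dart. These are finite if such a path exists. By Lemma~\ref{lem-position}(b), it suffices to show that both are initially at least $B$.

Write $i=i(\tau)$. A move other than $\tau$ keeps the marked edge and contracts other edges, so it increases neither number. If it has index $i$, it contracts edges that precede the marked edge on its strand, so it decreases $d^-$. Hence $d^-\ge B$ initially.

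The move $\tau$ contracts the first $|C_i|$ edges of that strand and advances the mark by $|C_i|$ places. Up to isomorphism of marked ribbon graphs, this is the same as keeping the mark and contracting the $|C_i|$ edges after it. So this move decreases $d^+$ and does not increase $d^-$. This settles the case where $\tau$ occurs at least $B$ times.

In the remaining case, $y_\tau$ is constant and smaller than every weight during the last $B$ rounds. The head of the marked edge then has an incoming edge of every cycle through its node, and no outgoing edge. So the dart after $(e_\tau,y_\tau)^+$ is a fixed dart $(e',y_\tau)^-$ of another cycle $C_j$. From there, the orbit runs back to the beginning of a strand of $C_j$. Every twist at $j$ therefore decreases $d^+$, and each of the $B$ rounds contains one.
\end{proof}

\section{The length constraints}\label{sec-constraints}

We now prove Theorem~\ref{thm-main}. Lemma~\ref{lem-automaton} simulates a Turing machine by a finite automaton that reads its own output after a growing delay. Its computation determines a schedule, and the coordinate $z$ lets us express the delay by a linear equation. Lemma~\ref{lem-lookahead} shows that, while the offsets are nonnegative, the constraints force the next several rounds up to a small error. The first offset to become negative is then detected by Theorem~\ref{thm-equation}(a).

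Let $R$ be a large integer, to be chosen in Lemma~\ref{lem-lookahead}, and put
\[
\alpha=3nR,\qquad\beta=(6n-1)R,\qquad q=\theta^{-6n},\qquad\epsilon=\theta^{2-6n}.
\]
Then $0<q<\epsilon<1$ and $\beta>3\alpha/2$, and
\begin{equation}\label{eq-rates}
(\epsilon q)^\alpha=q^\beta .
\end{equation}

\subsection{An automaton that reads its own output}

We use finite automata of the following form. Each state has a \emph{clock} in $\Z/\alpha\beta\Z$, which every transition increases by $1$. The clock of a transition is that of its source. The start state has clock $0$ and no incoming transition. Each transition $\gamma$ reads a bit $\rho(\gamma)$ and writes a bit $b(\gamma)$. A state whose clock is divisible by $\beta$, other than the start state, has two outgoing transitions, reading $0$ and $1$. Every other state has one outgoing transition, reading $0$. A transition writes $0$ if it leaves the start state or if its clock is not divisible by $\alpha$. Some transitions are designated as \emph{halting}.

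An \emph{input} is a finitely supported sequence of bits $\iota=(\iota_j)_{j\ge1}$. The \emph{computation} on $\iota$, if it exists, is the unique infinite path $\gamma_0\gamma_1\cdots$ from the start state such that
\begin{equation}\label{eq-feedback}
\rho(\gamma_{j\beta})=b(\gamma_{j\alpha})+\iota_j\qquad\text{for all }j\ge1 .
\end{equation}

\begin{lemma}\label{lem-automaton}
There is an automaton of this form with the following property. From a Turing machine one can compute an input whose computation exists, and contains a halting transition if and only if the machine halts.
\end{lemma}
\begin{proof}
Fix a universal Turing machine with a one-way infinite tape. Write its instantaneous descriptions as words of length at least two that finish with an end marker. A deterministic finite transducer can read a description and, with bounded lag, produce the next one, padded by one blank. Halted descriptions are simply copied and padded. While reading any $\ell$ consecutive symbols, this transducer produces at most $3\ell/2+O(1)$ symbols.

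Encode the symbols by binary blocks of equal length that begin with $1$. The automaton passes the blocks it reads to the transducer, ignoring zeros between blocks. It puts the resulting blocks in a buffer, and writes one bit from the buffer every $\alpha$ steps, or $0$ if the buffer is empty. Since $\beta>3\alpha/2$, a bounded buffer suffices. A transition is halting if a halted description has already been read.

Choose $J$ large enough, and let $\iota$ contain the code of the initial description within the positions $J<j\le3J/2$. Only zeros are read through step $J\beta$, so $b(\gamma_{j\alpha})=0$ for $j\le3J/2$. Thus the right side of \eqref{eq-feedback} is always a bit. The automaton reads the initial description and then everything it writes, in order. Hence it reads the successive descriptions of the universal machine.
\end{proof}

Fix this automaton and an input obtained from a Turing machine. Write $\rho_k=\rho(\gamma_k)$ and $b_k=b(\gamma_k)$, and let $\sigma_k$ be the source of $\gamma_k$. By \eqref{eq-rates} and \eqref{eq-feedback},
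\begin{equation}\label{eq-series}
\sum_{k\ge0}\rho_kq^k=\sum_{k\ge0}b_k(\epsilon q)^k+\sum_j\iota_jq^{j\beta}.
\end{equation}

\subsection{Flows}

For each transition $\gamma$, write $\psi_{b(\gamma)}=i_1\cdots i_m$ and $\Psi_\gamma=\Psi_{b(\gamma)}$. Introduce tests $(\gamma,1),\dots,(\gamma,m)$ with indices $i_1,\dots,i_m$. Let $\mathcal T$ be the set of all these tests, and let $(U_1,U_2)$ be the equation given by Theorem~\ref{thm-equation}. It does not depend on the input. We use the schedule whose round $k$ is $(\gamma_k,1),(\gamma_k,2),\dots$.

Define linear forms on $\R^6$ by
\[
p_{\gamma,j}(x)=\ang{r_{i_j},\,T_{i_{j-1}}^{-1}\cdots T_{i_1}^{-1}x}.
\]
These are the amounts of the moves in a round for $\gamma$ that begins with $x(w)=x$. In particular,
\begin{equation}\label{eq-telescope}
x-\Psi_\gamma^{-1}x=\sum_jp_{\gamma,j}(x)\,r_{i_j}.
\end{equation}

The next definition is a vector version of the discounted occupation measures used for Markov decision processes~\cite{puterman}.

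\begin{definition}
Let $Z$ assign a vector $Z_\gamma\in\R^6$ to each transition. Its \emph{excess} at a state $\sigma$ is
\[
\sum_{\gamma\text{ leaving }\sigma}Z_\gamma-\sum_{\gamma\text{ entering }\sigma}\Psi_\gamma^{-1}Z_\gamma .
\]
We call $Z$ a \emph{flow from $\sigma$} if its excess vanishes at every other state. Its offsets and weights are
\[
y_{(\gamma,j)}=p_{\gamma,j}(Z_\gamma)\qquad\text{and}\qquad w_i=\sum_{i(\tau)=i}y_\tau .
\]
\end{definition}

Summing \eqref{eq-telescope} over the transitions shows that a flow from $\sigma$ has excess $x(w)$ at $\sigma$. By \eqref{eq-round}, the map $1-\Psi_\gamma^{-1}$ is invertible. So \eqref{eq-telescope} also expresses $Z_\gamma$ as a rational linear function of the offsets $y_{(\gamma,j)}$.

Call a flow $Z$ from the start state \emph{admissible} if $Z_\gamma=0$ for every halting transition $\gamma$, and its excess $x_0$ at the start state satisfies
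\begin{equation}\label{eq-constraint}
\sum_\gamma\rho(\gamma)\,s(Z_\gamma)=z(x_0)+\sum_j\iota_jQ^{j\beta}s(x_0).
\end{equation}
Let $\mathcal L$ be the constraint
\begin{quote}
$L=L_{w,y}$, where the configuration $(w,y)$ consists of the weights and offsets of an admissible flow.
\end{quote}
This is a linear length constraint with auxiliary integer unknowns $w$ and $y$. Only the three scalar equations in \eqref{eq-constraint} depend on the input, and they are computable from it.

Given an admissible flow $Z$, put $x_{k+1}=\Psi_{b_k}^{-1}x_k$ and
\[
Z^{(k)}_\gamma=Z_\gamma-\sum_{l<k,\ \gamma_l=\gamma}x_l .
\]
By induction, $Z^{(k)}$ is a flow from $\sigma_k$ with excess $x_k$. Its weights and offsets are those obtained from $Z$ by the first $k$ rounds of the schedule.

\begin{lemma}\label{lem-lookahead}
If $R$ is large enough, the following holds for every input as above. Let $Z$ be an admissible flow with positive weights, and suppose all offsets of $Z^{(k)}$ are nonnegative. Then there is a number $\delta>0$ such that all weights are at least $\delta$ throughout rounds $k,\dots,k+9$, and all offsets are at least $-\delta$ throughout round $k$.
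\end{lemma}
\begin{proof}
Put $\eta=\epsilon^\beta$, and assume $\beta>12$. The implied constants below depend only on the data of Theorem~\ref{thm-twists}. In particular, they do not depend on $R$ or on the automaton. We have $\bar s(x_k)=q^k\bar s(x_0)>0$, so we may rescale to make $\bar s(x_k)=1$. Since $x_k$ is a nonnegative combination of the $r_i$, Theorem~\ref{thm-twists}(iv) gives $\|x_k\|=O(1)$.

Let $f_\gamma=\bar s(Z^{(k)}_\gamma)$. By \eqref{eq-telescope}, the offsets of $Z^{(k)}$ satisfy
\begin{equation}\label{eq-scalar}
(1-q)f_\gamma=\sum_jy_{(\gamma,j)}\,\bar s(r_{i_j}).
\end{equation}
Hence $f_\gamma\ge0$, these offsets are $O(f_\gamma)$, and $\|Z^{(k)}_\gamma\|=O(f_\gamma)$.

For $0\le l<\alpha\beta$, let $S_l$ be the sum of $f_\gamma$ over the transitions with clock $k+l$. Summing excesses gives $S_l=qS_{l-1}$ for $l\ge1$, and $S_0=1+qS_{\alpha\beta-1}$. Therefore
\begin{equation}\label{eq-totals}
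S_l=\frac{q^l}{1-q^{\alpha\beta}} .
\end{equation}

Next, iterating \eqref{eq-round} gives
\[
\bar z(x_0)=\bar s(x_0)\sum_{l<k}b_l(\epsilon q)^l+\epsilon^k\bar z(x_k).
\]
Substitute this into the $\xi$-coordinate of \eqref{eq-constraint}, and use \eqref{eq-series} and $\bar s(x_0)=q^{-k}$. We obtain
\begin{equation}\label{eq-read}
\sum_\gamma\rho(\gamma)f_\gamma
=q^{-k}\sum_{l\ge k}\bigl(\rho_lq^l-b_l(\epsilon q)^l\bigr)+\epsilon^k\bar z(x_k)
=\sum_{l\ge0}\rho_{k+l}\,q^l+O(\epsilon^k).
\end{equation}

We claim that $f_{\gamma_{k+l}}\ge q^l-O(\eta)$ for $0\le l\le12$. By induction and the excess equation, the transitions leaving $\sigma_{k+l}$ carry a total of at least $q^l-O(\eta)$. If there is only one such transition, the claim follows. Otherwise, $k+l$ is a positive multiple of $\beta$, and so $\epsilon^k=O(\eta)$. Every transition that reads $1$ has clock $k+l+j\beta$ for some $0\le j<\alpha$, and those with $j\ge1$ carry $O(\eta)$ in total by \eqref{eq-totals}. So, by \eqref{eq-read}, the transitions with clock $k+l$ that read $1$ carry $\rho_{k+l}q^l+O(\eta)$. Comparing with $S_l$, we see that those reading $1-\rho_{k+l}$ carry $O(\eta)$. This proves the claim.

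By the claim and \eqref{eq-totals}, the transitions with clocks $k-1,k,\dots,k+12$, other than $\gamma_k,\dots,\gamma_{k+12}$, carry $O(\eta)$ in total. The norms of their vectors $Z^{(k)}_\gamma$ thus sum to $O(\eta)$. The excess equations at $\sigma_k,\dots,\sigma_{k+12}$ now give
\[
Z^{(k)}_{\gamma_{k+l}}=x_{k+l}+O(\eta)\qquad(0\le l\le12).
\]
These thirteen transitions are distinct. So each move in rounds $k,\dots,k+12$ leaves its offset equal to $O(\eta)$, and all offsets not yet changed in these rounds are nonnegative.

It remains to bound the weights from below. Each weight is a sum of offsets. So, during these rounds, every weight is at least $-O(\eta)$. Moreover, if a move with index $i$ and amount $p$ is still to come in these rounds, then $w_i\ge p-O(\eta)$.

Applying $\bar s$ to \eqref{eq-telescope} at $x_{k+12}$ shows that some move of round $k+12$ has amount at least a constant $c>0$. Let $i$ be its index. Then $w_i\ge c-O(\eta)$ throughout round $k+11$. In that round, every neighbor of $i$ is therefore twisted by at least $c-O(\eta)$. Every index is a neighbor of one of these, so every index is twisted by at least $c-O(\eta)$ in round $k+10$. Hence all weights are at least $c-O(\eta)$ throughout rounds $k,\dots,k+9$. Since $\eta\to0$ as $R\to\infty$, we can take $\delta=c/2$.
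\end{proof}

We fix $R$ as in this lemma and assemble the proof.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Suppose $L_{w,y}$ satisfies $\mathcal L$, and let $Z$ be the corresponding flow. If every $Z^{(k)}$ had nonnegative offsets, then by Lemma~\ref{lem-lookahead} the weights would remain positive integers forever, while their sum decreased at each move. So there is a least $k$ for which $Z^{(k+1)}$ has a negative offset. Applying Lemma~\ref{lem-lookahead} at $0,\dots,k$ verifies the hypotheses of Theorem~\ref{thm-equation}(a). Hence the run of $L_{w,y}$ clashes within $c_0^{\,k+1}$ steps. This proves (i).

Suppose the machine halts, and let $\gamma_K$ be the first halting transition of the computation. By admissibility, $Z^{(K+1)}_{\gamma_K}=-x_K$. Since $\bar s(x_K)>0$, the identity \eqref{eq-scalar} shows that $Z^{(K+1)}$ has a negative offset. Thus $k\le K$. Every run has at most $c_0^{\,K+1}$ steps, so $(U_1,U_2,\mathcal L)$ is terminating.

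Suppose now that the machine does not halt. We construct a real admissible flow that follows the schedule forever. Define $x^*_k\in\R^6$ by
\[
s(x^*_k)=q^k\xi\qquad\text{and}\qquad z(x^*_k)=q^k\sum_{l\ge0}b_{k+l}(\epsilon q)^l\,\xi .
\]
By \eqref{eq-round}, $x^*_k=\Psi_{b_k}x^*_{k+1}$. For any index $i$, we also have
\[
x^*_k=\lim_{K\to\infty}\frac{q^K}{\bar s(r_i)}\,\Psi_{b_k}\cdots\Psi_{b_{K-1}}r_i .
\]
For the coordinate $s$, this holds because $\theta$ is the dominant eigenvalue of $M$. For $z$, it follows from \eqref{eq-round} by dominated convergence, since $qE$ has spectral radius $\theta^{-6n}\mu_2^{2-6n}<1$.

Each $T_j$ preserves the closed cone generated by the $r_i$. So every $x^*_k$ is a nonzero nonnegative combination of the $r_i$. Take such a combination for $x^*_{k+3}$ and undo rounds $k+2$ and $k+1$. Undoing a round makes the weights of all neighbors of an index with positive weight positive. Hence we obtain a combination for $x^*_{k+1}$ with all weights positive. It follows that all the amounts $p_{\gamma_k,j}(x^*_k)$ are positive.

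Put
\[
Z^*_\gamma=\sum_{k:\ \gamma_k=\gamma}x^*_k .
\]
This is a flow from the start state with excess $x^*_0$. It vanishes on halting transitions, and it satisfies \eqref{eq-constraint} by \eqref{eq-series}. So it is admissible. At each point of the schedule, its offset $y_\tau$ is the total amount of all future moves $\tau$, and its weight $w_i$ is the total amount of all future moves of index $i$. Consecutive rounds use different tests, and each uses every index. Hence $0\le y_\tau<w_{i(\tau)}$ at all times. If $\tau$ occurs only finitely often, then $y_\tau$ is eventually $0$.

Given $B$, we can therefore choose $K$ so that $Z^*$ satisfies all the hypotheses of Theorem~\ref{thm-equation}(b) except integrality. The admissible flows whose offsets stay nonnegative during the first $K$ rounds form a rational polyhedral cone, in which rational points are dense. The remaining conditions on the flow are finitely many strict linear inequalities. So some rational flow satisfies all of them, and a positive multiple of it has integer weights and offsets. The resulting length assignment satisfies $\mathcal L$. Its run clashes, by the first paragraph, but takes at least $\log_2B$ steps to do so. Since $B$ is arbitrary, $(U_1,U_2,\mathcal L)$ is not terminating.
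\end{proof}

\section{Miscellaneous propositions}\label{sec-misc}

We record two consequences for the fixed equation $(U_1,U_2)$ of Theorem~\ref{thm-main}.

\subsection{Bounds and certificates}

\begin{proposition}
The set of linear length constraints $\mathcal L$ for which $(U_1,U_2,\mathcal L)$ is terminating is $\Sigma^0_1$-complete. No computable function of $\mathcal L$ bounds the depth of the tree of cases for all $\mathcal L$ in this set.
\end{proposition}
\begin{proof}
Consistency of a case is a question of linear integer arithmetic. So the tree can be built level by level, and its finiteness is semidecidable. Hardness is Theorem~\ref{thm-main}. Given a computable bound, we could decide termination by building one level beyond it.
\end{proof}

In \cite{pb}, a cycle in the cut graph certifies non-termination for hereditarily staggered extended word equations. With letters and general linear constraints, no sound family of finite, effectively checkable certificates covers all non-terminating instances.

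\subsection{Loop detection}

A solver may also refuse to revisit a case that it has already seen. Following the terminology of \cite{pb}, call $(U_1,U_2,\mathcal L)$ \emph{weakly terminating} if its tree contains only finitely many distinct cases. Here two cases are equal if they have the same current equation and the same set of current length assignments.

\begin{proposition}
It is undecidable, given $\mathcal L$, whether $(U_1,U_2,\mathcal L)$ is weakly terminating.
\end{proposition}
\begin{proof}
Suppose it were decidable. An instance that is not weakly terminating is not terminating. For a weakly terminating instance, we can construct the finite graph of cases, because equality of cases is decidable in Presburger arithmetic. The instance is terminating exactly when this graph is acyclic. We could thus decide termination, contrary to Theorem~\ref{thm-main}.
\end{proof}

\section{Future directions}

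Our construction uses letters for one purpose: to stop a branch once an offset has become negative. Without letters, every length assignment has a solution, and termination requires all components of the position graphs to be uniformly bounded. Our proof does not cover that case. An extension would need a mechanism by which a failed test breaks all the long components.

\begin{conjecture}
Termination of Nielsen transformations under linear length constraints is undecidable for word equations without letters.
\end{conjecture}

Our equation is also very large. Once the equation is fixed, the number of degrees of freedom left by the length constraint is a natural parameter, and it remains to determine how small this number must be for termination to become decidable.

\end{document}
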